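# An Ergodic Theorem for Restarted Diffusion Under Online Policy Optimisation

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a finite network with action-dependent transmittance factors, the cost per restart of the restarted diffusion converges to the average potential of the policy, provided the policy is frozen. We prove an ergodic theorem for a policy which is being learnt. The policy is a softmax, and restarts may land in every non-target state. Updates take place at restart times, and each one is a step, of arbitrary constant size, against the mean of all the gradient samples collected so far.

Let the number of restarts between updates $k$ and $k+1$ be non-decreasing and of order $k^\beta$. Suppose that $\beta>1/2$, or that $\beta>0$ and the optimal actions form no cycle. Then the potentials and the cost per restart converge almost surely to their optimal values. For $\beta=1$, the error at time $t$ is $O(t^{-1/2+\varepsilon})$. We also determine which schedules exclude, on every network, convergence to a suboptimal policy: they are exactly those whose update times have zero lower logarithmic density.

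## Introduction

An agent travels on a finite network and pays for each action it takes. After each action, it either proceeds, with a probability called the transmittance of the action, or restarts from a fixed distribution. We look for a policy $\pi$ minimising the mean cost $\mathcal V(\pi)$ paid between two restarts. This is the model of *Online Policy Gradient Methods for Decision Optimisation on a Network Through Restarted Diffusion*, hereafter [RD].

**The ergodic theorem for a frozen policy.** Write $N_t$ for the number of restarts up to time $t$. Lemmas 48 and 49 of [RD] show that, for a fixed policy charging every action, and for explicit gradient samples $g_u$,

$$\frac1{N_t}\sum_{u\le t}C_{X_u}(A_u)\to\mathcal V(\pi),\qquad \frac1{N_t}\sum_{u\le t}g_u\to\nabla\mathcal V(\pi).$$

Algorithm 53 of [RD] uses the second mean to update the policy, without ever resetting it. Neither limit applies once the policy moves. It is argued there, without proof, that optimisation should succeed if the updates are slow enough.

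**First contribution: the ergodic theorem for a moving policy.** We prove that the first limit holds along the algorithm, with $\min_\pi\mathcal V(\pi)$ on the right-hand side, and we give a rate (Theorem 12). We use the softmax update of the experiments of [RD], and we count the time between updates in restarts. The result covers every network when these waiting times are non-decreasing and of order $k^\beta$ with $\beta>1/2$. It covers every $\beta>0$ when optimal actions form no cycle. The step size and the initial parameter are arbitrary, and optimal actions need not be unique.

**Second contribution: how slow the updates must be.** Suboptimal limits are excluded on every network if and only if the update times have zero lower logarithmic density (Theorem 9). Periodic updates, which are those tested in [RD], can lose an optimal action for ever, however long the period and however small the step.

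**Policy gradient with a constant step.** Agarwal et al. (2021) prove global convergence of softmax policy gradient with exact gradients and small steps. With sampled gradients and arbitrary constant steps, it is proved for bandits by Mei et al. (2024), and for finite-horizon problems by Robertson et al. (2025). These methods use each gradient once, whereas here every sample enters all later updates. We borrow two observations from these works: the sum of the parameters of a state is conserved, and the noise on an action scales with its probability. Chen et al. (2024) treat Nesterov momentum, with exact gradients and a test which rejects momentum steps that worsen the value.

**Gradient descent with long memory.** Averaging all past gradients gives a second-order dynamics with vanishing friction. Cabot, Engler and Gadat (2009) study it through its energy, as we do. Gadat, Panloup and Saadane (2018) and Barakat et al. (2021) study stochastic versions with decreasing steps. Their results concern coercive objectives, and convergence to critical points or local minima. Our objective is bounded, and flattens at infinity near every deterministic policy, so those results do not apply.

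**Organisation of the exposition.** Section 1 presents the model and the algorithm. Section 2 treats suboptimal limits. Section 3 contains the ergodic theorem, together with the cases we leave open. Section 4 applies both results to shortest paths. The longer proofs are in the appendices.

## 1 Restarted diffusion over a network

We describe the network in Section 1.1, and the algorithm in Section 1.2.

### 1.1 Network, potentials and policies

**Definition 1 (Network).** A network has a finite state space $\mathcal S$, finite non-empty action spaces $\mathcal A_s$, and a restart distribution $\bar\mu$ on $\mathcal S$. Each action $a\in\mathcal A_s$ has a real cost $C_s(a)$, a transition law $p_{s,a}$ on $\mathcal S$, and a transmittance $\gamma_{s,a}\in[0,1]$. A state is a *target* when all its costs and transmittances vanish.

The following conditions are part of Assumption 2 of [RD], and are in force throughout.

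**Assumption 2 (Restarts).** We have $\gamma_\infty=\max_{s,a}\gamma_{s,a}<1$. For some $\mu_{\min}>0$, every non-target state satisfies $\bar\mu(s)\ge\mu_{\min}$.

A policy $\pi$ gives a probability $\pi_s$ on each $\mathcal A_s$. In state $X_t$, the diffusion draws an action $A_t$ from $\pi_{X_t}$. With probability $\gamma_{X_t,A_t}$, it then moves according to $p_{X_t,A_t}$. Otherwise it restarts according to $\bar\mu$. We take $X_0\sim\bar\mu$, and call *excursions* the pieces into which the restarts cut the trajectory.

**Definition 3 (Potentials, flows and reduced costs).** For a function $f$ of states and actions, write $(\pi f)(s)=\sum_a\pi_s(a)f(s,a)$. Let $P_\pi(s,i)=\sum_a\pi_s(a)\gamma_{s,a}p_{s,a}(i)$. The potential, the average potential and the flow per excursion are

$$V_\pi=\sum_{t\ge0}P_\pi^t(\pi C),\qquad \mathcal V(\pi)=\bar\mu V_\pi,\qquad w_\pi=\sum_{t\ge0}\bar\mu P_\pi^t.$$

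For $W\in\mathbb R^{\mathcal S}$, we set

$$Q_W(s,a)=C_s(a)+\gamma_{s,a}\sum_ip_{s,a}(i)W(i),\qquad D_W(s,a)=Q_W(s,a)-W(s).$$

We write $Q_\pi$ and $D_\pi$ when $W=V_\pi$.

Thus $V_\pi(s)$ is the mean cost of an excursion started at $s$, and $\pi D_\pi=0$. We have $w_\pi\ge\bar\mu$, and the mass of $w_\pi$ is at most $H=(1-\gamma_\infty)^{-1}$. Since $\pi D_W=\pi C+P_\pi W-W$, telescoping gives

$$V_\pi-W=\sum_{t\ge0}P_\pi^t(\pi D_W).\tag{1}$$

This is a form of the performance difference identity (Kakade and Langford 2002).

By standard dynamic programming, $V^*(s)=\min_\pi V_\pi(s)$ is attained by one deterministic policy for all $s$, and $\min_aD_{V^*}(s,a)=0$. We write $\mathcal V^*=\bar\mu V^*$, and call an action *optimal* when $D_{V^*}(s,a)=0$.

### 1.2 The online stochastic algorithm

We use the policies $\pi^\theta_s(a)\propto e^{\theta(s,a)}$, and set $F(\theta)=\mathcal V(\pi^\theta)$. The function $\mathcal V$ is rational, with no pole on the compact set of policies, so $F$ and its derivatives of each order are bounded. Differentiating (1), with $W$ fixed at the current potential, gives

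$$\nabla F(\theta)(s,a)=w_\pi(s)\,\pi_s(a)\,D_\pi(s,a),\qquad\pi=\pi^\theta.\tag{2}$$

As in Definition 51 of [RD], fix integers $R,L\ge1$. At time $t$, draw $R$ states from $p_{X_t,A_t}$. From each of them, simulate $L$ independent auxiliary excursions under the current policy. Let $\hat v_t$ be the average of their costs, and set

$$\hat Q_t=C_{X_t}(A_t)+\gamma_{X_t,A_t}\hat v_t,\qquad g_t(s,a)=\mathbf 1\{X_t=s\}\big(\mathbf 1\{A_t=a\}-\pi_s(a)\big)\hat Q_t.$$

The choice $R=L=1$ is allowed.

**Algorithm 4 (Algorithm 53 of [RD], with softmax updates at restart times).** Fix a step size $\eta>0$, an initial parameter $\theta_0$, and a deterministic sequence of positive integers $(n_k)_{k\ge0}$, called the *time-scale*. Let $\nu_k=n_0+\dots+n_{k-1}$ and $S_0=0$. For $k\ge0$:

1. run the diffusion for $n_k$ excursions with the policy $\pi^k=\pi^{\theta_k}$;
2. add all the samples $g_t$ of these excursions to $S_k$, which gives $S_{k+1}$;
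3. set $\theta_{k+1}=\theta_k-\eta\,S_{k+1}/\nu_{k+1}$.

In the notation of [RD], the update time $\tau_k$ is that of the $\nu_k$-th restart. We write $\mathcal F_k$ for the history of the first $\nu_k$ excursions, auxiliary simulations included, and $\mathbb E_k$ for the conditional expectation.

The letter $K$ denotes deterministic constants, which may change from line to line. Positive constants written $\kappa$, and those implicit in $O(\cdot)$, may depend on the trajectory. The norm $|\cdot|$ is Euclidean.

**Lemma 5 (Samples of one excursion).** Let $\Gamma$ be the sum of the $g_t$ over an excursion run with $\pi=\pi^\theta$. Then $\mathbb E\Gamma=\nabla F(\theta)$ and $\sum_a\Gamma(s,a)=0$. For every $m\ge1$, we have $\mathbb E|\Gamma(s,a)|^m\le K_m\pi_s(a)$, uniformly in $\theta$.

*Proof.* Given the trajectory up to $(X_t,A_t)$, the variable $\hat Q_t$ has mean $Q_\pi(X_t,A_t)$. Its moments are uniformly bounded, because excursion lengths have geometric tails. Set $g_t=0$ after the end of the excursion. Then $\mathbb E|g_t(s,a)|^m\le K_m\gamma_\infty^t\pi_s(a)$, and Minkowski's inequality gives the moment bound. The mean number of visits to $s$ is $w_\pi(s)$, so (2) identifies $\mathbb E\Gamma$. Lastly, $\sum_ag_t(s,a)=0$. ∎

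In particular, $\sum_a\theta_k(s,a)$ does not depend on $k$.

## 2 Time-scales which exclude suboptimal limits

A sample collected at the start has total weight $\eta\sum_{j=1}^k1/\nu_j$ in $\theta_k$. The growth of this sum decides whether early errors can be corrected.

**Definition 6 (Sparse time-scale).** Let $h(N)=\sum_{j\ge1,\ \nu_j\le N}1/\nu_j$ and $h_k=h(\nu_k)$. The time-scale is *sparse* when the set $\{\nu_k\}$ has zero lower logarithmic density, that is, when

$$\liminf_{N\to\infty}\frac{h(N)}{\log N}=0.$$

A time-scale which tends to infinity is sparse, and a bounded one is not.

**Lemma 7 (Series criterion).** The time-scale is sparse if and only if $\sum_kn_ke^{-Mh_k}=\infty$ for every $M>0$.

*Proof.* The series equals $\sum_{N\ge0}e^{-Mh(N)}$. If the lower density is positive, it converges for large $M$. Conversely, suppose it converges. Its terms are non-increasing, so $Ne^{-Mh(N)}$ is bounded, and the lower density is at least $1/M$. ∎

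**Lemma 8 (No action remains improving for ever).** If the time-scale is sparse then, almost surely, for every $s$ and $a\in\mathcal A_s$,

$$\limsup_{k\to\infty}D_{\pi^k}(s,a)\ge0.$$

The proof is in Section A.1.

**Theorem 9 (Exact criterion for suboptimal limits).** Run Algorithm 4 under Assumption 2, with any $\eta$, $\theta_0$, $R$ and $L$.

1. *Sparse time-scales.* If the time-scale is sparse, the probability that $V_{\pi^k}$ converges to a limit other than $V^*$ is zero.
2. *Other time-scales.* Suppose the time-scale is not sparse, and the costs in non-target states are positive. Let $s$ be a non-target state with at least two actions, and let $a\in\mathcal A_s$. Then $\pi^k_s(a)\to0$ with positive probability. If $a$ is the only optimal action in $s$, then $\liminf_k\mathcal V(\pi^k)>\mathcal V^*$ on this event.
3. *Periodic updates.* The conclusions of the second point also hold, on the same networks, if the update is made every $n$ transitions, for any fixed $n$. Here the sum is divided by the current number of restarts, or by one if there has been none.

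The proof is in Section A.2.

**Exactness of the criterion.** Take one state and two actions, with transmittance $1/2$ and costs $1$ and $2$. For every non-sparse time-scale, the policy converges with positive probability to the expensive action. Sparsity is therefore necessary and sufficient to exclude suboptimal limits on all networks. This failure resembles the committal behaviour described by Chung et al. (2021), but here it is caused by the memory of the algorithm.

## 3 Ergodic theorem for the optimised process

Theorem 9 does not assert that the potentials converge. We state the convergence result in Section 3.1, and present the estimates behind it in Sections 3.2 and 3.3.

### 3.1 Statement

**Definition 10 (Polynomial time-scale).** The time-scale has *exponent* $\beta>0$ when $(n_k)$ is non-decreasing and $n_k/(k+1)^\beta$ stays between two positive constants.

**Definition 11 (Acyclic optimal actions).** Draw an edge from $s$ to $i$ whenever $\gamma_{s,a}p_{s,a}(i)>0$ for some optimal action $a\in\mathcal A_s$. The optimal actions are *acyclic* when this graph has no directed cycle, loops included.

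Other actions may create cycles. This is the "optimal policy feed-forward" condition, used by Wang et al. (2022) to analyse Monte Carlo control by induction over the states.

**Theorem 12 (Ergodic theorem along the algorithm).** Run Algorithm 4 under Assumption 2, with any $\eta$, $\theta_0$, $R$ and $L$, and with a time-scale of exponent $\beta>0$. Suppose that $\beta>1/2$, or that the optimal actions are acyclic. Then, almost surely, the following hold for every $0<q<\min(1,\beta)$.

1. *Potentials.* We have $\max_s|V_{\pi^k}(s)-V^*(s)|=O(k^{-q})$.
2. *Cost per restart.* We have
$$\frac1{N_t}\sum_{u\le t}C_{X_u}(A_u)=\mathcal V^*+O\big(t^{-q/(1+\beta)}\big).$$
3. *Gradient.* The ergodic mean $S_k/\nu_k$ and the gradient $\nabla F(\theta_k)$ both tend to zero.

The proof is in Section B.5. With $n_k=k+1$, the error in the second point is $O(t^{-1/2+\varepsilon})$ on every network, for every $\varepsilon>0$. Up to $\varepsilon$, this is the order given by the central limit theorem for an agent who knows an optimal policy from the start.

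### 3.2 Energy of the algorithm

In the next four lemmas, the time-scale has an arbitrary exponent $\beta>0$, and acyclicity is not assumed.

**Notations 13 (Velocity, mass and noise).** Write $F_k=F(\theta_k)$ and $\nabla_k=\nabla F(\theta_k)$. Define the noise $\zeta_k$ by $S_{k+1}-S_k=n_k(\nabla_k+\zeta_k)$. For $k\ge1$, set

$$d_k=\theta_k-\theta_{k-1}=-\eta\frac{S_k}{\nu_k},\qquad m_k=\frac{\nu_k}{n_k},\qquad \mathcal E_k=\frac{m_k}{2\eta}|d_k|^2+\frac{F_k+F_{k-1}}2.$$

Definition 10 gives $k/K\le m_k\le k$ and $m_{k+1}\le m_k+1$. The algorithm reads

$$(m_k+1)d_{k+1}-m_kd_k=-\eta(\nabla_k+\zeta_k).\tag{3}$$

This is the motion of a particle of growing mass in the landscape $F$.

**Lemma 14 (The algorithm slows down).** Almost surely, $d_{k+1}-d_k=O(1/k)$ and $d_k\to0$.

The proof is in Section B.1.

**Lemma 15 (Energy inequality).** Let $0<\lambda<1$ and $0<r<\min(1,\beta)$. Almost surely, for all large $k$ and all $l>k$,

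$$\mathcal E_l+\frac\lambda{2\eta}\sum_{j=k}^{l-1}|d_j|^2\le\mathcal E_k+k^{-r}.\tag{4}$$

Consequently, $\mathcal E_k$ converges to a finite random limit $c$, and

$$\sum_k|d_k|^2<\infty,\qquad d_k=O(k^{-1/2}),\qquad\limsup_kF_k\le c.$$

The proof is in Section B.2.

**Why the step size is free.** The energy contains the mean of two consecutive values of $F$, as is usual for leapfrog schemes. The leading Hessian terms then cancel. The cubic remainder is negligible by Lemma 14, whatever the value of $\eta$.

### 3.3 Speed of dissipation

Convergence of the energy does not prevent the particle from crossing the landscape at rarer and rarer times. We need a stronger bound on the dissipation, and obtain it by testing (3) against a vector field. Testing against $\nabla F$ is classical (see Gadat, Panloup and Saadane 2018), but gives too little where $F$ is flat. The field we use has order one in the flat regions, and varies arbitrarily slowly.

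**Lemma 16 (A slowly varying ascent field).** There is a constant $K$ such that, for every $\varepsilon\in(0,1]$, some vector field $Y$ on the parameter space has the following properties.

1. We have $|Y|\le K$ and $Y\cdot\nabla F\ge0$, and $Y$ is $K\varepsilon$-Lipschitz.
2. For every real $c$, there is $\delta>0$ such that $F-c\le Y\cdot\nabla F$ wherever $F\le c+\delta$.

**Lemma 17 (Weighted dissipation).** Let $0<q<\min(1,\beta)$, and let $c$ be the limit of the energy. Almost surely,

$$\sum_{k\ge1}k^q|d_k|^2<\infty\qquad\text{and}\qquad\sum_{k\ge1}k^{q-1}(F_k-c)_+<\infty.$$

The proofs are in Sections B.3 and B.4.

**Cases left open.** For $0<\beta\le1/2$, when optimal actions form a cycle, we exclude suboptimal limits but do not prove convergence. Our positive results also require updates at restart times. Over a fixed number of transitions, the mean sample is weighted by the restart rate, which depends on $\theta$, and our energy argument no longer applies. Finally, our rates are asymptotic, with random constants.

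## 4 Application to the shortest path problem in a graph

We consider the model used for the experiments of [RD]. Transitions are deterministic, and one target may be reached from every state. In the other states, costs lie in $[c_{\min},c_{\max}]$ with $c_{\min}>0$, and transmittances equal some $\gamma\in(0,1)$. We assume that some non-target state has several actions, only one of which is optimal.

**Corollary 18 (Sharp threshold for shortest paths).** Suppose that $(1-\gamma)|\mathcal S|c_{\max}<c_{\min}$. Let $n_k=\lceil n(k+1)^\beta\rceil$, with $n>0$ and $\beta\ge0$. For every step size, $\mathcal V(\pi^k)\to\mathcal V^*$ almost surely if and only if $\beta>0$.

*Proof.* A simple path to the target gives $V^*\le|\mathcal S|c_{\max}$. On a cycle of optimal actions, we would have $V^*\ge c_{\min}/(1-\gamma)$. The optimal actions are therefore acyclic, and Theorem 12 applies when $\beta>0$. When $\beta=0$, the second point of Theorem 9 applies. ∎

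Without the condition on $\gamma$, we still obtain success for $\beta>1/2$, and failure with positive probability for $\beta=0$. This probability may be very small, so there is no conflict with the successful simulation reported in [RD].

## References

[RD] *Online Policy Gradient Methods for Decision Optimisation on a Network Through Restarted Diffusion.*

Agarwal, A., S. Kakade, J. Lee and G. Mahajan (2021). "On the theory of policy gradient methods: optimality, approximation, and distribution shift". arXiv:1908.00261.

Barakat, A., P. Bianchi, W. Hachem and S. Schechtman (2021). "Stochastic optimization with momentum: convergence, fluctuations, and traps avoidance". arXiv:2012.04002.

Bercu, B. and A. Touati (2008). "Exponential inequalities for self-normalized martingales with applications". *Ann. Appl. Probab.* 18.

Cabot, A., H. Engler and S. Gadat (2009). "On the long time behavior of second order differential equations with asymptotically small dissipation". *Trans. Amer. Math. Soc.* 361, 5983–6017.

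Chen, Y.-J., N.-C. Huang, C.-P. Lee and P.-C. Hsieh (2024). "Accelerated policy gradient: on the convergence rates of the Nesterov momentum for reinforcement learning". *ICML*.

Chung, W., V. Thomas, M. Machado and N. Le Roux (2021). "Beyond variance reduction: understanding the true impact of baselines on policy optimization". arXiv:2008.13773.

Dubins, L. and L. Savage (1965). "A Tchebycheff-like inequality for stochastic processes". *Proc. Nat. Acad. Sci.* 53.

Gadat, S., F. Panloup and S. Saadane (2018). "Stochastic heavy ball". arXiv:1609.04228.

Kakade, S. and J. Langford (2002). "Approximately optimal approximate reinforcement learning". *ICML*.

Mei, J., B. Dai, A. Agarwal, S. Vaswani, A. Raj, C. Szepesvári and D. Schuurmans (2024). "Small steps no more: global convergence of stochastic gradient bandits for arbitrary learning rates". *NeurIPS*.

Neveu, J. (1975). *Discrete-Parameter Martingales*. North-Holland.

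Robertson, S., T. Chu, B. Dai, D. Schuurmans, C. Szepesvári and J. Mei (2025). "REINFORCE converges to optimal policies with any learning rate". *NeurIPS*.

Wang, C., S. Yuan, K. Shao and K. Ross (2022). "On the convergence of the Monte Carlo exploring starts algorithm for reinforcement learning". *ICLR*.

## A Proofs for the choice of the time-scale, Section 2

We use two classical facts. Let $(M_k)$ be a square-integrable martingale with $M_0=0$, and let $\langle M\rangle$ be its predictable variation. For every $\varepsilon>0$, almost surely (Neveu 1975, Chapter VII),

$$M_k=O\big(1+\langle M\rangle_k^{1/2+\varepsilon}\big).\tag{5}$$

For all $\alpha,x>0$ (Dubins and Savage 1965),

$$\mathbb P\big(\exists k,\ M_k\ge\alpha\langle M\rangle_k+x\big)\le\frac1{1+\alpha x}.\tag{6}$$

### A.1 Proof of Lemma 8

Reduced costs vanish at targets. Fix a non-target state $s$, an action $a\in\mathcal A_s$, a rational $\delta>0$ and an integer $k_0\ge1$. It suffices to show that the event

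$$\Omega_0=\{D_{\pi^k}(s,a)\le-\delta\text{ for all }k\ge k_0\}$$

has probability zero. We drop $s$ from the notation, and set $m=|\mathcal A_s|$, $\delta_1=\mu_{\min}\delta$, and

$$\Sigma_k(b)=-S_k(s,b),\qquad T_k=\sum_{j<k}n_j\pi^j(a),\qquad\Theta_k=\eta\sum_{j=1}^k\frac{T_j}{\nu_j}.$$

Then $\theta_k(b)-\theta_{k-1}(b)=\eta\Sigma_k(b)/\nu_k$. By Lemma 5, the increment $\Sigma_{k+1}(b)-\Sigma_k(b)$ has conditional mean $-n_kw_{\pi^k}(s)\pi^k(b)D_{\pi^k}(b)$, and conditional variance at most $Kn_k\pi^k(b)$. Since $h_k\ge h_1>0$, constants may be absorbed in terms $O(h_k)$.

**The action $a$ rises.** On $\Omega_0$, Equation (5) gives $\Sigma_k(a)\ge\delta_1T_k/2-O(1)$. Hence

$$\theta_k(a)\ge\frac{\delta_1}2\Theta_k-O(h_k).\tag{7}$$

**The other actions cannot fall fast.** Fix $b\ne a$, and set

$$y_k=\theta_k(a)-\theta_k(b),\qquad z_k=\Sigma_k(a)-\Sigma_k(b),$$

so that $y_k=y_{k-1}+\eta z_k/\nu_k$. Say that $b$ is *low* at $k$ when $y_k\ge\Lambda$, that is, when $\pi^k(b)\le e^{-\Lambda}\pi^k(a)$. We choose the constant $\Lambda\ge0$ so large that, when $b$ is low, the conditional mean increment of $\Sigma_k(b)$ is at most $\delta_1n_k\pi^k(a)/(8m)$ in absolute value.

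Let $\Omega_b$ be the event that $b$ is low at all large $k$. On $\Omega_b$, Equation (5) gives $|\Sigma_k(b)|\le\delta_1T_k/(4m)+O(1)$, so that

$$\theta_k(b)\ge-\frac{\delta_1}{4m}\Theta_k-O(h_k).\tag{8}$$

We now prove (8) on $\Omega_0\setminus\Omega_b$. When $b$ is low at $j$ and $D_{\pi^j}(a)\le-\delta$, the increment of $z_j$ has conditional mean at least $\delta_1n_j\pi^j(a)/2$. This is at least $\alpha$ times its conditional variance, for some deterministic $\alpha>0$.

Suppose that, at some $k\ge k_0$, the action $b$ is low and $z_k\ge1/\alpha$. Let $\sigma$ be the first $j\ge k$ at which $b$ is not low or $D_{\pi^j}(a)>-\delta$. Apply (6) to the martingale part of $-z$, started at $k$ and stopped at $\sigma$. With conditional probability at least $1/2$, we have $z_j\ge0$ for all finite $j$ with $k\le j\le\sigma$. On this event, $y_j\ge y_k$ for these $j$, so $b$ stays low up to and including $\sigma$. Then either $\sigma=\infty$ or $\Omega_0$ fails. At such an index $k$, we therefore have

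$$\mathbb P(\Omega_b\cup\Omega_0^c\mid\mathcal F_k)\ge1/2.$$

By Lévy's zero-one law, this conditional probability tends to zero almost surely on $\Omega_0\setminus\Omega_b$. There, for all large $k$, either $y_k<\Lambda$ or $z_k<1/\alpha$. It follows that

$$y_k\le\max\Big(\Lambda,\ y_{k-1}+\frac\eta{\alpha\nu_k}\Big),$$

and so $y_k\le O(h_k)$. Together with (7) and $\Theta_k\ge0$, this gives (8).

**Conclusion.** We work on $\Omega_0$. Add (7) and the inequalities (8). The sum of the parameters is constant, so $\Theta_k=O(h_k)$. Each $\theta_k(b)$ is then at least $-O(h_k)$ and, by conservation again, at most $O(h_k)$. Hence $\pi^k(a)\ge e^{-Mh_k}$ for $k\ge1$, for some finite random $M$. By Lemma 7, $T_k\to\infty$.

If $h_k\to\infty$, this forces $\Theta_k/h_k\to\infty$. If $h_k$ is bounded, then $\pi^k(a)\ge\kappa$, so $T_k\ge\kappa\nu_k$ and $\Theta_k\ge\eta\kappa k$. Both cases contradict $\Theta_k=O(h_k)$. ∎

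### A.2 Proof of Theorem 9

**Sparse time-scales.** Suppose that $V_{\pi^k}\to W$. Lemma 8 gives $D_W\ge0$. By (1), $V_\pi\ge W$ for every $\pi$. Since $W\ge V^*$, we obtain $W=V^*$.

**Other time-scales.** By Lemma 7, choose $M$ with $\sum_kn_ke^{-Mh_k}<\infty$. Let $G_l$ be the event that each of the first $\nu_l$ excursions starts in $s$, plays $a$, and ends at once. This event has positive probability.

On $G_l$, these samples satisfy $\hat Q_t\ge C_s(a)>0$, so $g_t(s,a)\ge0$ and $g_t(s,b)\le0$ for $b\ne a$. For $k\le l$, it follows that $\pi^k_s(a)\le\pi^0_s(a)$, and that

$$S_k(s,a)\ge C_s(a)\big(1-\pi^0_s(a)\big)\nu_k.$$

Choose $k_1$ for which the right-hand side is at least $M/\eta+1$, and take $l\ge k_1$. Let $\sigma$ be the first $k\ge l$ with $S_k(s,a)<M/\eta$. On $G_l$, for $k_1\le k<\sigma$,

$$\theta_k(s,a)\le\theta_0(s,a)-M(h_k-h_{k_1}).\tag{9}$$

The largest parameter of $s$ is at least the mean of these parameters, which is constant. Hence $\pi^k_s(a)\le Ke^{-Mh_k}$ for these $k$, with $K$ independent of $l$. By Lemma 5, on $G_l$,

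$$\mathbb E_l\Big[\sum_{l\le k<\sigma}|S_{k+1}(s,a)-S_k(s,a)|\Big]\le K\sum_{k\ge l}n_ke^{-Mh_k}.$$

Take $l$ so large that this is at most $1/2$. On $\{\sigma<\infty\}$, the sum on the left exceeds one. By Markov's inequality, $\sigma=\infty$ with conditional probability at least $1/2$, and then $\pi^k_s(a)\to0$.

If $a$ is the only optimal action in $s$, Equation (1) with $W=V^*$ gives, on this event,

$$\liminf_k\mathcal V(\pi^k)\ge\mathcal V^*+\bar\mu(s)\min_{b\ne a}D_{V^*}(s,b)>\mathcal V^*.$$

**Periodic updates.** We repeat the argument with $n_k=n$ and $\nu_k=nk$, where $\mathcal F_k$ is now the history of the first $nk$ transitions. On $G_l$, each of the first $nl$ transitions is an excursion, so nothing changes up to $l$. Afterwards, the divisor is at most $\nu_k$, and $S_k(s,a)\ge M/\eta$ before $\sigma$, so (9) still holds. Each transition has $\mathbb E_k|g_t(s,a)|\le K\pi^k_s(a)$, so the bound on the expectation holds as well. ∎

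## B Proofs for the ergodic theorem, Section 3

The noise $\zeta_k$ is a mean of $n_k$ conditionally independent centred variables. Lemma 5 and the Marcinkiewicz–Zygmund inequality give $\mathbb E_k|\zeta_k|^{2m}\le K_mn_k^{-m}$ for every $m\ge1$. By the Borel–Cantelli lemma and (5), almost surely,

$$|\zeta_k|^2+\mathbb E_k|\zeta_k|^2=o(k^{-r})\ \text{ for every }r<\beta,\qquad\sum_{j<k}n_j\zeta_j=o\big(k^{\beta+1/2}\big).\tag{10}$$

We write $e_k=d_{k+1}-d_k$. By (3),

$$e_k=-\frac{d_k+\eta\nabla_k+\eta\zeta_k}{m_k+1}.\tag{11}$$

### B.1 Proof of Lemma 14

By (3), $d_{k+1}$ is a convex combination of $d_k$ and $-\eta(\nabla_k+\zeta_k)$. Hence $(d_k)$ is bounded, and $e_k=O(1/k)$. Moreover,

$$|d_{j+1}|^2-|d_j|^2=\frac2{m_j+1}\big(-|d_j|^2-\eta\,d_j\cdot\nabla_j+o(1)\big).\tag{12}$$

**Work along a straight line.** By (2) and $\pi D_\pi=0$, every vector $d$ satisfies

$$d\cdot\nabla F(\theta)=\sum_{s,a,b}w_\pi(s)\pi_s(a)\pi_s(b)D_\pi(s,a)\big(d(s,a)-d(s,b)\big).$$

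Since $\pi_s(a)\pi_s(b)\le e^{-|\theta(s,a)-\theta(s,b)|}$, we obtain

$$|d\cdot\nabla F(\theta)|\le K\sum_{s,a,b}|d(s,a)-d(s,b)|\,e^{-|\theta(s,a)-\theta(s,b)|}.$$

Fix an integer $\ell\ge1$. For $0\le i<\ell$, as $k\to\infty$, we have $d_{k+i}=d_k+o(1)$ and $\theta_{k+i}=\theta_k+id_k+o(1)$. For real $x$ and $y$, comparison with an integral gives $\sum_{i\in\mathbb Z}|y|e^{-|x+iy|}\le2+|y|$. Therefore $\limsup_k\sum_{j=k}^{k+\ell-1}|d_j\cdot\nabla_j|$ has a bound which does not depend on $\ell$.

**Friction dominates.** Sum (12) over $\ell$ steps, using $j/K\le m_j\le j$. There is a finite $B\ge0$, depending on the trajectory but not on $\ell$, such that

$$k\big(|d_{k+\ell}|^2-|d_k|^2\big)\le-2\ell|d_k|^2+B+o(1).$$

For large $k$, whenever $|d_k|^2\ge(B+2)/(2\ell)$, the squared velocity drops by at least $1/k$ over the next $\ell$ steps. The sum of $1/k$ over the multiples of $\ell$ diverges, and the increments of $|d_k|^2$ tend to zero. Thus $\limsup_k|d_k|^2\le(B+2)/(2\ell)$. We conclude by letting $\ell\to\infty$. ∎

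### B.2 Proof of the energy inequality, Lemma 15

**One step.** The scalar product of (3) with $d_{k+1}+d_k$ is

$$(m_k+1)|d_{k+1}|^2-m_k|d_k|^2+d_k\cdot d_{k+1}=-\eta(\nabla_k+\zeta_k)\cdot(d_{k+1}+d_k).$$

Taylor's formula at $\theta_k$ gives

$$F_{k+1}-F_{k-1}=\nabla_k\cdot(d_{k+1}+d_k)+\tfrac12\nabla^2F(\theta_k)[e_k,\,2d_k+e_k]+O\big(|d_k|^3+|d_{k+1}|^3\big).$$

We combine these with $m_{k+1}\le m_k+1$, with $e_k=O(1/k)$, and with (11). This yields

$$\mathcal E_{k+1}-\mathcal E_k\le-\frac{|d_k|^2}{2\eta}+Z_k+\frac{\eta|\zeta_k|^2}{2(m_k+1)}+O\Big(|d_k|^3+\frac{|d_k|}k+\frac1{k^2}\Big),\tag{13}$$

where

$$Z_k=\zeta_k\cdot u_k,\qquad u_k=-d_k+\frac{d_k+\eta\nabla_k}{2(m_k+1)}.$$

The vector $u_k$ is $\mathcal F_k$-measurable, and $|u_k|^2\le2|d_k|^2+Kk^{-2}$.

**The martingale term.** We use a self-normalised supermartingale, as in Bercu and Touati (2008). Fix $r<r'<\min(1,\beta)$. For every real $y$, we have $e^{y-y^2/2}\le1+y+y^2/2$. Hence, for fixed $k$ and $x=k^{r'}$,

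$$\exp\sum_{j=k}^{l-1}\Big(xZ_j-\frac{x^2}2\big(Z_j^2+\mathbb E_jZ_j^2\big)\Big),\qquad l\ge k,$$

is a positive supermartingale started at one. The probability that it ever exceeds $k^2$ is at most $k^{-2}$. By the Borel–Cantelli lemma, for all large $k$ and all $l>k$,

$$\sum_{j=k}^{l-1}Z_j\le2k^{-r'}\log k+\frac12\sum_{j=k}^{l-1}j^{r'}\big(|\zeta_j|^2+\mathbb E_j|\zeta_j|^2\big)|u_j|^2.$$

By (10), the coefficient of $|u_j|^2$ tends to zero.

**Summation.** Lemma 14 gives $|d_j|^3=o(|d_j|^2)$, and $|d_j|/j\le\varepsilon|d_j|^2+\varepsilon^{-1}j^{-2}$ for every $\varepsilon>0$. When we sum (13) from a large $k$, the error terms in $|d_j|^2$ therefore use at most a fraction $1-\lambda$ of the friction term. The other errors add up to $O(k^{-r'}\log k)$, which is eventually below $k^{-r}$. This proves (4).

The energy is at least $\mathcal V^*$. By (4), it is also bounded above, and $\limsup\mathcal E_k\le\liminf\mathcal E_k$. So it converges, and $\sum_k|d_k|^2<\infty$. Boundedness of $m_k|d_k|^2$ gives $d_k=O(k^{-1/2})$. Lastly, $F_k-F_{k-1}\to0$, so $\limsup F_k\le c$. ∎

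### B.3 Construction of the ascent field, Lemma 16

Let $\mathcal W$ be the finite set of the potentials of deterministic policies. For $W\in\mathcal W$, set

$$\rho_W(\theta)=\sum_{s,a}\pi^\theta_s(a)\,|D_W(s,a)|.$$

By (1), with $\pi=\pi^\theta$,

$$\|V_\pi-W\|_\infty\le H\rho_W,\qquad|F-\bar\mu W|\le H\rho_W,\qquad\|D_\pi-D_W\|_\infty\le2H\rho_W.\tag{14}$$

**Lemma 19 (Flat regions).** Along any sequence of parameters on which $\nabla F\to0$, we have $\min_{W\in\mathcal W}\rho_W\to0$.

*Proof.* Let $\pi$ be a limit point of the corresponding policies. By (2) and Assumption 2, $\pi_s(a)D_\pi(s,a)=0$ in non-target states. The same holds trivially in targets. By (1), any deterministic policy supported by $\pi$ has potential $V_\pi$. Thus $W=V_\pi$ belongs to $\mathcal W$, and $\rho_W\to0$ along the subsequence. Compactness concludes the proof. ∎

*Proof of Lemma 16.* If $F$ is constant, take $Y=0$. Otherwise, by (14), no $D_W$ vanishes identically. Each $\log\pi^\theta_s(a)$ is $2$-Lipschitz in $\theta$, hence so is $\log\rho_W$.

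Let $v_W$ be the vector with coordinates $\operatorname{sign}D_W(s,a)$, where $\operatorname{sign}0=0$. It vanishes at targets. Choose $\rho_0>0$ such that $4H\rho_0$ is below every non-zero $|D_W(s,a)|$, for all $W\in\mathcal W$. By (2) and (14),

$$v_W\cdot\nabla F\ge\frac{\mu_{\min}}2\rho_W\qquad\text{wherever }\rho_W\le\rho_0.$$

We define

$$\chi_W=\min\Big(1,\ \varepsilon\Big(\log\frac{\rho_0}{\rho_W}\Big)_+\Big),\qquad Y=\varepsilon\nabla F+\frac{2H}{\mu_{\min}}\sum_{W\in\mathcal W}\chi_Wv_W.$$

This field is bounded by $K$ and is $K\varepsilon$-Lipschitz, with $K$ independent of $\varepsilon$. Since $\chi_W=0$ where $\rho_W\ge\rho_0$,

$$Y\cdot\nabla F\ge\varepsilon|\nabla F|^2+H\sum_W\chi_W\rho_W\ge0.$$

Suppose the second property fails for some $c$. Then there is a sequence of parameters along which $0\le Y\cdot\nabla F<F-c\to0$. It follows that $\nabla F\to0$. By Lemma 19, $\rho_W\to0$ along a subsequence, for some $W$. By (14), $c=\bar\mu W$. Far enough along this subsequence, $\chi_W=1$, and so

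$$F-c\le H\rho_W\le Y\cdot\nabla F,$$

which is a contradiction. ∎

### B.4 Proof of the weighted dissipation bound, Lemma 17

We bound each of the sums

$$B_k=\sum_{j=1}^kj^q|d_j|^2,\qquad U_k=\sum_{j=1}^kj^{q-1}(F_j-c)_+$$

in terms of the other.

**Bound on $B_k$.** Choose $q<\lambda<1$ and $q<r<\min(1,\beta)$. Let $l\to\infty$ in (4), and use $m_j\le j$. For large $j$,

$$\lambda\sum_{i\ge j}|d_i|^2\le j|d_j|^2+\eta(F_j-c)_++\eta(F_{j-1}-c)_++2\eta j^{-r}.$$

Multiply by $j^{q-1}$ and sum up to $k$. Since $\sum_{j=1}^ij^{q-1}\ge(i^q-1)/q$ and $\sum_i|d_i|^2<\infty$, we obtain

$$\Big(\frac\lambda q-1\Big)B_k\le2\eta\,U_k+O(1).\tag{15}$$

**Bound on $U_k$.** Take the field $Y$ of Lemma 16, for a deterministic $\varepsilon$ chosen below. Write $Y_j=Y(\theta_j)$ and $\omega_j=j^{q-1-\beta}$. Since $\limsup F_j\le c$, we have $(F_j-c)_+\le Y_j\cdot\nabla_j$ for large $j$.

The field $Y$ does not depend on $c$, so $\sum_j\omega_jn_jY_j\cdot\zeta_j$ is a martingale. Its variation is at most $K\sum_jj^{2q-2-\beta}$, which is finite because $2q<1+\beta$. By (5), it is bounded. Therefore

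$$U_k\le K\sum_{j=1}^k\omega_jY_j\cdot(S_{j+1}-S_j)+O(1).$$

Summation by parts turns the sum into

$$\omega_kY_k\cdot S_{k+1}-\omega_1Y_1\cdot S_1-\sum_{j=2}^k(\omega_jY_j-\omega_{j-1}Y_{j-1})\cdot S_j.$$

We have

$$|S_j|\le Kj^{1+\beta}|d_j|,\qquad|\omega_jY_j-\omega_{j-1}Y_{j-1}|\le K\omega_j\big(\varepsilon|d_j|+1/j\big).$$

We also have $j^{q-1}|d_j|\le\varepsilon j^q|d_j|^2+\varepsilon^{-1}j^{q-2}$, and $k^q|d_{k+1}|\le k^q|d_k|+O(1)$. Hence, with $K$ independent of $\varepsilon$,

$$U_k\le K\varepsilon B_k+Kk^q|d_k|+O(1).\tag{16}$$

**Conclusion.** For $\varepsilon$ small enough, (15) and (16) give

$$B_k+U_k\le Kk^q|d_k|+O(1).\tag{17}$$

Suppose that $B_k\to\infty$. Then, for large $k$,

$$B_k-B_{k-1}=k^q|d_k|^2\ge\kappa k^{-q}B_k^2,\qquad\text{so that}\qquad\frac1{B_{k-1}}-\frac1{B_k}\ge\kappa k^{-q}.$$

The left-hand side is summable and the right-hand side is not. Thus $(B_k)$ is bounded. Since $\sum_kk^{-q}=\infty$, this implies $\liminf k^q|d_k|=0$. By (17), the non-decreasing sequence $(U_k)$ is bounded too. ∎

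### B.5 Proof of Theorem 12

The time-scale is sparse, because $\sum_{k\ge1}1/\nu_k<\infty$. We first prove that $V_{\pi^k}\to V^*$ under each of the two hypotheses, and then derive the rates.

**Convergence when $\beta>1/2$.** Lemma 17 gives $\sum_j\sqrt j\,|d_j|^2<\infty$. Fix $\varepsilon>0$, and suppose that $|d_k|\ge\varepsilon/\sqrt k$. Since $e_j=O(1/j)$, we have $|d_j|\ge\varepsilon/(2\sqrt k)$ for $k\le j\le k+\kappa\sqrt k$, with $\kappa$ independent of $k$. These indices contribute at least $\kappa\varepsilon^2/4$ to the series. This can happen for finitely many $k$ only, so $d_k=o(k^{-1/2})$.

Let $\ell=\lceil\sqrt k\rceil$. Then $\theta_j-\theta_k\to0$ uniformly over $k\le j\le k+\ell$. Since $\zeta_j\to0$,

$$S_{k+\ell}-S_k=(\nu_{k+\ell}-\nu_k)\big(\nabla_k+o(1)\big).$$

The left-hand side is $o(k^{\beta+1/2})$, whereas $\nu_{k+\ell}-\nu_k\ge k^{\beta+1/2}/K$. Hence $\nabla_k\to0$.

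By Lemma 19 and (14), the distance from $V_{\pi^k}$ to the finite set $\mathcal W$ tends to zero. The increments of $V_{\pi^k}$ also tend to zero, so this sequence converges. By Theorem 9, its limit is $V^*$.

**Convergence when the optimal actions are acyclic.** We argue by backward induction on the graph of Definition 11. At targets, all potentials vanish. Let $s$ be a non-target state such that $V_{\pi^k}(i)\to V^*(i)$ for each of its successors $i$ in this graph. Let $\mathcal O$ be its set of optimal actions, and let $x_k=\pi^k_s(\mathcal O)$.

For $a\in\mathcal O$, we have $Q_{\pi^k}(s,a)\to V^*(s)$. For $b\notin\mathcal O$, we have $Q_{\pi^k}(s,b)\ge Q_{V^*}(s,b)>V^*(s)$. So, for large $k$,

$$-\sum_{a\in\mathcal O}\nabla_k(s,a)=w_{\pi^k}(s)\sum_{a\in\mathcal O,\ b\notin\mathcal O}\pi^k_s(a)\pi^k_s(b)\big(Q_{\pi^k}(s,b)-Q_{\pi^k}(s,a)\big)\ge\kappa\,x_k(1-x_k).$$

With (10), this gives

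$$|S_j|\ge\kappa\sum_{i<j}n_ix_i(1-x_i)-o\big(j^{\beta+1/2}\big).$$

Suppose that $x_k(1-x_k)\ge\varepsilon>0$ for infinitely many $k$. Since $d_j=O(j^{-1/2})$, this product stays above $\varepsilon/2$ for at least $\kappa\sqrt k$ indices after each large such $k$. Then, for $2k\le j\le3k$, we have $|S_j|\ge\kappa k^{\beta+1/2}$, and so $|d_j|\ge\kappa/\sqrt k$. This contradicts $\sum_j|d_j|^2<\infty$.

Thus $x_k(1-x_k)\to0$. The increments of $x_k$ tend to zero, so $x_k$ tends to $0$ or to $1$. In the first case, $\limsup D_{\pi^k}(s,a)<0$ for $a\in\mathcal O$, which Lemma 8 excludes. Hence $x_k\to1$, and $V_{\pi^k}(s)\to V^*(s)$.

**Rate for the potentials.** We now know that $F_k\to\mathcal V^*$. Then $m_k|d_k|^2/(2\eta)\to c-\mathcal V^*$, and $\sum_k|d_k|^2<\infty$ forces $c=\mathcal V^*$. In particular, $\mathcal E_j\ge c$. Lemma 17 gives

$$\sum_jj^{q-1}(\mathcal E_j-c)<\infty.$$

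For each large $k$, some $j\in[k/2,k)$ therefore has $\mathcal E_j-c=O(k^{-q})$. Inequality (4), with $r=q$, transfers this bound to $\mathcal E_k-c$. The first point follows from

$$\mu_{\min}\|V_{\pi^k}-V^*\|_\infty\le F_k-\mathcal V^*\le2(\mathcal E_k-c).$$

**Rate for the cost per restart.** Given the past, an excursion run with $\pi^j$ has mean cost $F_j$ and uniformly bounded variance. Suppose the $N$-th excursion is run with $\pi^k$, so that $k$ is of order $N^{1/(1+\beta)}$. By (5), the total cost of the first $N$ excursions is

$$N\mathcal V^*+O\Big(\sum_{j\le k}n_j(j+1)^{-q}\Big)+O\big(N^{1/2+\varepsilon}\big)=N\mathcal V^*+O\big(N^{1-q/(1+\beta)}\big).$$

Here we chose $\varepsilon$ small, and used $q/(1+\beta)<1/2$.

Excursion lengths have uniformly geometric tails. Almost surely, the $N$-th has length $O(\log N)$, and the first $N$ have total length between $N$ and $HN+o(N)$. Hence $N_t$ is of order $t$, and the excursion in progress at time $t$ costs $O(\log t)$. This proves the second point.

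**The gradient.** We have $S_k/\nu_k=-d_k/\eta\to0$. Since $F\ge\mathcal V^*$ and $F$ has a bounded Hessian, $|\nabla_k|^2\le K(F_k-\mathcal V^*)\to0$.

Taking a sequence of values of $q$ increasing to $\min(1,\beta)$ gives a single almost sure event on which all the statements hold. ∎
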